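# How to Compute a Boolean Function of Two Sources with Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe a finite memoryless source of full support, and Charlie wants a Boolean function of each pair of samples. The three users are honest-but-curious and do not collude. Privacy must be exact, while the probability of block error need only vanish. For the XOR of a doubly symmetric binary source, Data, Dey, Mishra and Prabhakaran (2014) found the optimal rates. Their answer is the same for exact and asymptotic privacy, and for fixed-length and variable-length messages.

We determine the total communication rate for every Boolean function, up to constants depending on the function and powers of $\log(1/p)$, where $p$ is the probability of the rarer output. There are three classes. In the first the rate is of order $1$, and in the second it is of order $H_2(p)$. The third contains the test of equality on three or more symbols. Its rate is of order $\sqrt p$ when the maximum length of the transcript is counted, but of order $p$ when the expected length is counted or vanishing leakage is allowed. For equality on $q$ symbols, our lower bound on the maximum-length rate is $2\sqrt{p(1-p)}\log(q-1)$. This constant is exact when the symbols grow long enough with the block length.

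## I. Introduction

Three users joined by private links can compute any function of their data so that none of them learns more than its own input and output reveal [2], [3]. Much less is known about how much they must communicate.

Data, Dey, Mishra and Prabhakaran [1] treated this as a source coding problem. Alice and Bob hold uniformly distributed bit strings that differ in each position with probability $p$, and Charlie wants their XOR. With zero error, every link must carry one bit per sample. With vanishing error, a masked Körner–Marton code [4] lowers this to the binary entropy $H_2(p)$. That protocol has fixed length and perfect privacy. The matching converse allows variable length and a vanishing rate of leakage. In this example, therefore, only the level of correctness affects the rate.

We ask what perfect privacy costs for other functions. Suppose, for instance, that the samples lie in $\mathbb F_3$ and Charlie is to learn only the positions where they differ. Alice and Bob can share random signs $r_i$ and apply the Körner–Marton code to $r_i(X_i-Y_i)$. This is perfectly private, but the signs cost one bit per sample. On typical inputs only about $pn$ signs matter, so one may try signs of limited independence. The rate falls to $O(H_2(p))$, and privacy fails only on inputs of exponentially small probability.

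We show that removing this last leakage raises the rate of every fixed-length protocol to order $\sqrt p$, however many rounds it uses. We give a protocol that meets this bound up to logarithmic factors. We also show that variable-length messages, which [1] permits, bring the rate back to $p\,\mathrm{polylog}(1/p)$ with privacy still exact. Together with two simpler cases, this classifies all Boolean functions of sources with full support.

The converse rests on a link between privacy and polynomial degree. Under perfect privacy, the probability of each view of Charlie is a polynomial in the output bits. A short Alice–Bob transcript forces this polynomial to have low degree, and correctness forces it to have high degree. The protocols use the same link in the other direction, since a polynomial of low degree cannot distinguish keys of limited independence from fully independent ones.

The closest general converses are those of Data, Prabhakaran and Prabhakaran [5], [6], whose distribution switching argument we use. Their bounds for vanishing error also allow vanishing leakage, so they cannot give the $\sqrt p$ rate (Remark 1). Girish, May, Parham and Yuen [7] proved a rank bound on the shared randomness of perfectly private simultaneous-message protocols with error and a one-bit output; see also [8]. Our converse starts from the same observation. Here Charlie may learn $n$ bits, so the matrix whose rank is needed is no longer determined by the function. Passing between rank and degree is standard [9], and random nonzero multipliers appear in [10], [11]. Other borrowed ideas are credited where they are used.

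## II. Problem Definition and Statement of Results

Let $p_{XY}$ have full support on a finite set $\mathcal X\times\mathcal Y$, and let $f:\mathcal X\times\mathcal Y\to\{0,1\}$ be nonconstant. Alice (user 1) and Bob (user 2) observe $X^n$ and $Y^n$, drawn i.i.d. from $p_{XY}$. Charlie (user 3) outputs an estimate $\hat Z^n$ of the sequence $Z_i=f(X_i,Y_i)$. Complementing $f$ if necessary, assume
$$p:=P(Z=1)\le 1/2.$$
Logarithms are to base 2, and $|z|$ denotes the Hamming weight of a binary string $z$.

Protocols are those of [1]. The users have private randomness and may use any number of rounds. Each message belongs to a prefix-free code determined by the earlier messages on its link. Let $M_{ij}$ be the transcript on link $ij$, and let $L_{ij}$ be its length. Then $\mathbb E L_{ij}\ge H(M_{ij})$, and $M_{ij}$ takes at most $2^{\max L_{ij}}$ values.

**Definition 1.** A protocol is *perfectly private* if
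$$I(M_{12},M_{13};Y^n|X^n)=I(M_{12},M_{23};X^n|Y^n)=I(M_{13},M_{23};X^n,Y^n|Z^n)=0.$$

By full support, this says that on input $(x^n,y^n)$ the laws of the three views depend only on $x^n$, $y^n$ and $z^n$, respectively.

**Definition 2.** Consider sequences of perfectly private protocols with $P(\hat Z^n\ne Z^n)\to0$. The rates $R_{\rm avg}$ and $R_{\max}$ are the infima, over such sequences, of
$$\limsup_n\frac1n\sum_{i<j}\mathbb E L_{ij}\qquad\text{and}\qquad\limsup_n\frac1n\sum_{i<j}\max L_{ij}.$$

Regard $f$ as a matrix and delete repeated rows and columns. Nothing is lost: users can replace their symbols by representatives, and our converses also hold with repetitions present.

**Theorem 1.** *The following hold with positive constants $c,C$ depending only on $f$.*

*(i) If some row or column has two zeros, then*
$$1\le R_{\rm avg}\le R_{\max}\le C.$$

*(ii) Otherwise, if there are at most two rows and at most two columns, then*
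$$H_2(p)\le R_{\rm avg}\le R_{\max}\le C\,H_2(p).$$

*(iii) In all remaining cases,*
$$H_2(p)\le R_{\rm avg}\le C\,p\log^C(1/p),\qquad c\sqrt p\le R_{\max}\le C\sqrt p\,\log^C(1/p).$$

The lower bound on $R_{\max}$ in (iii) has an explicit form. Let $\dim f$ be the larger of the real affine dimensions of the set of rows and the set of columns.

**Theorem 2.** *Every perfectly private protocol with error probability at most $\epsilon<1/2$ satisfies*
$$\max L_{12}\ \ge\ \left(2n\sqrt{p(1-p)}-2\sqrt{n\ln\tfrac{2}{1-2\epsilon}}\right)\log\dim f .$$

For $f(x,y)=1[x\ne y]$ on $q$ symbols, $\dim f=q-1$. The bound thus vanishes for XOR. For long symbols it is tight.

**Theorem 3.** *Fix $0<p<1/2$. Let $f(x,y)=1[x\ne y]$ on $\ell$-bit symbols, where $\ell=\ell(n)$ grows faster than every power of $\log n$. For sources of full support with $P(X\neq Y)=p$, the least value of $\sum_{i<j}\max L_{ij}$ that permits perfect privacy and vanishing error is*
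$$\big(2\sqrt{p(1-p)}+o(1)\big)\,n\ell .$$

*Remark 1:* In case (iii), maximum-length rate $Cp\log^C(1/p)$ is achievable if the three informations in Definition 1 are only required to vanish exponentially in $n$. This is shown at the end of Section III. The square root therefore needs both exact privacy and a hard limit on length.

*Remark 2:* Theorem 1 leaves open the logarithmic factors and the dependence of the constants on $f$.

## III. Proof of Achievability

### A. Tools

*Circuits.* Consider a Boolean circuit of size $S$, counting its input wires, which takes inputs from the three users and gives its output to Charlie. It can be evaluated with a fixed number $O(S)$ of bits, so that each user's view can be simulated exactly from that user's inputs and output. Such evaluations compose sequentially [2].

In our circuit-based protocols, Alice sends Bob a *key* independent of the data. The users then evaluate a predetermined sequence of circuits. Alice supplies any random inputs, and Charlie's inputs may depend on his earlier outputs. Privacy against Alice and Bob is then automatic. It remains to check that the joint law of Charlie's outputs depends only on $z^n$.

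*Codes.* Over a fixed finite field, and for $1\le t\le n/2$, the Gilbert–Varshamov argument gives a matrix with $n$ columns and $O(t\log(n/t))$ rows in which any $t$ columns are linearly independent. We use it in two ways.

- With $t=2k$, it gives a linear *$k$-syndrome*, which is injective on vectors with at most $k$ nonzero entries.
- A uniform element of its row space has $t$-wise independent uniform entries. Any finite set can be put in bijection with a product of prime fields. So a $t$-wise independent uniform sequence over a fixed finite set needs $O(t\log(n/t))$ key bits.

We also use the Chernoff bound $P(S\ge k)\le2^{-k}$, valid when $S$ is a sum of independent bits and $k\ge6\,\mathbb ES$.

### B. Cases (i) and (ii)

Evaluating $f$ separately on each sample gives $R_{\max}\le C$. This proves the upper bound in (i). It also lets us assume in (ii) and (iii) that $p$ is below any threshold depending on $f$.

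In case (ii), up to relabelling, $f$ is XOR, OR, or OR with one input fixed to zero. For XOR, the protocol of [1] works for every source and has total rate $3H_2(p)$.

For OR, put $k=\lceil2pn\rceil$, $b=\lceil\log(1/p)\rceil$, $m=7kb$ and $t=20k$. Alice and Bob share $t$-wise independent uniform signs $r_i\in\mathbb F_3$. Alice privately draws independent uniform $\alpha_i\in\mathbb F_3^b$, and Bob likewise draws $\beta_i$. Set
$$w_i=\big(r_i(x_i+y_i),\ x_i\alpha_i+y_i\beta_i\big)\in\mathbb F_3\times\mathbb F_3^b .$$
Then $w_i\ne0$ exactly when $z_i=1$. Choose a linear map $\Lambda$ into $\mathbb F_3^m$ with two properties:

- It is injective on sequences with at most $k$ nonzero symbols.
- Its restriction to the second components of any $t$ symbols is onto.

A random map fails these with probabilities at most
$$\binom n{2k}3^{2k(b+1)-m}\le3^{-kb}\qquad\text{and}\qquad\binom nt3^{m-bt}\le\big(3^7(2/3)^{20}\big)^{kb}.$$
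Both tend to zero, so $\Lambda$ exists.

Alice and Bob hold additive shares of $\Lambda w$. They mask these with opposite uniform vectors and send them to Charlie, who learns only $\Lambda w$. He recovers $z^n$ whenever $|z^n|\le k$.

If $|z^n|\ge t$, then $\Lambda w$ is uniform. Otherwise the signs on the support of $z^n$ are independent, so the law of $w$ depends only on $z^n$. Privacy is therefore perfect. The rate is $O(p\log(1/p))$.

### C. A low-degree filter

The next lemma gives a channel of low degree that passes small sets unchanged. It is modelled on quantum search, whose output probabilities are low-degree polynomials [12] and hence are unchanged under limited independence [13]. Its degree threshold is known from the theory of polynomials bounded on a grid [14]. We give a direct proof.

**Lemma 1.** *Let $0<\gamma\le1$ and $k\ge1$, and suppose $K:=k+\lceil3\log_{1+\gamma}N\rceil\le N/2$. Put*
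$$d=\big\lceil\sqrt{(4+\gamma)K(N-K+1)}\,\big\rceil .$$
*There is a channel from sets $U\subseteq[N]$ to sets $A\subseteq[N]$ or a failure symbol with these properties:*

1. *If $|U|\le k$, the output is $U$.*
2. *$P(A|U)=1[A\subseteq U]\,\varphi_{|A|}(|U|)$, where $\varphi_a$ is zero or a polynomial of degree at most $d-a$.*
3. *It is computed by a circuit of size $N\,\mathrm{polylog}\,N$ with a random input from Alice.*

*In particular, every output probability has degree at most $d$ in the indicator vector of $U$.*

*Proof.* Let $c_w=(w+1)(N-w)$. On functions on $\{0,\dots,N\}$, consider the operator
$$\psi(w)\ \mapsto\ c_w\big(\psi(w)-\psi(w+1)\big)+c_{w-1}\big(\psi(w)-\psi(w-1)\big).$$
It is symmetric and sends $w^j$ to $j(j+1)w^j$ plus lower terms. So it has an orthonormal eigenbasis $\tau_0,\dots,\tau_N$, where $\tau_j$ has degree $j$ and eigenvalue $j(j+1)$.

Fix $j>d$. Put $s(w)=\pm(-1)^w\tau_j(w)$, with the sign chosen so that $s(0)\ge0$, and put $s(-1)=0$. Then
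$$c_ws(w+1)=\big(j(j+1)-c_w-c_{w-1}\big)s(w)-c_{w-1}s(w-1).$$
For $w<K$ we have $c_{w-1},c_w\le c_{K-1}\le j(j+1)/(4+\gamma)$. Induction gives $s(w+1)\ge(1+\gamma)s(w)\ge0$ in this range. Since $s(K)\le1$, it follows that $|\tau_j(w)|\le N^{-3}$ for $w\le k$.

Let $\Pi=I-\sum_{j>d}\tau_j\tau_j^{\mathsf T}$. Its columns are polynomials of degree at most $d$. Columns $0,\dots,k$ differ from those of $I$ by at most $N^{-2}$ in each entry. Hence the principal block on $\{0,\dots,k\}$ is invertible, and its inverse has absolute column sums at most 2. Multiplying these columns by that inverse gives polynomials $v_0,\dots,v_k$ with
$$v_a(w)=1[w=a]\quad(w\le k),\qquad |v_a(w)|\le2N^{-2}\quad(w>k).$$

Set $\psi_a=v_a+4N^{-2}(1-\sum_bv_b)$. Then $\psi_a(w)=1[w=a]$ for $w\le k$, and $0\le\psi_a(w)\le8N^{-2}$ for $w>k$. Thus $\sum_a\psi_a(w)\le1$.

On input $U$, choose $a$ with probability $\psi_a(|U|)$ and output a uniform $a$-subset of $U$. With the remaining probability, fail. Because $\psi_a$ vanishes at $0,\dots,a-1$, the quotient $\varphi_a(w)=\psi_a(w)/\binom wa$ is a polynomial of degree at most $d-a$.

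For the circuit, Alice supplies a sample of this choice for every possible value of $|U|$, and a uniform ordering of $[N]$. A sorting network selects the first $a$ elements of $U$ in that ordering. ∎

*Achievability in Theorem 3.* Apply Lemma 1 with $N=n$ and $k=\lceil(p+\gamma)n\rceil$, for small $\gamma$. Identify the symbols with $\mathbb F_{2^\ell}$. Let $r_1,\dots,r_n$ be the values at distinct points of a uniform polynomial of degree less than $d$. These are $d$-wise independent and cost $d\ell$ key bits.

Alice and Bob input the first $\lceil2\log n\rceil$ bits of $r_ix_i$ and $r_iy_i$. The circuit forms the set $U$ of positions where these bits differ and passes it through the filter.

The joint law of any $d$ indicators of $U$ depends only on $z^n$. So the law of the output does too. The error probability is at most $1/n+P(|Z^n|>k)$, and the cost is $d\ell+n\,\mathrm{polylog}\,n$. Now let $\gamma\to0$. ∎

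### D. Two equality tests

Fix a field $\mathbb F_Q$ and let $B$ be sufficiently large. In the next two lemmas Alice and Bob hold $x,y\in\mathbb F_Q^B$, and $z_i=1[x_i\ne y_i]$.

**Lemma 2.** *Let $1\le k\le B$. With a fixed-length key and a circuit, both of size $\sqrt B\,\mathrm{polylog}\,B$, the users can produce a bit whose probability of being 1 is a function $\pi(z)$ of $z$ alone. Moreover, $\pi(z)\le\pi(0)-1/(16k^2)$ whenever $1\le|z|\le k$.*

The proof is in the Appendix.

**Lemma 3.** *With a key of expected length $\mathrm{polylog}\,B$ and maximum length $\mathrm{poly}(B)$, a circuit of size $\mathrm{polylog}\,B$ can produce an element of $\mathbb F_Q$ that is zero if $x=y$ and exactly uniform otherwise.*

*Proof.* We shorten the inputs by repeated random halving. Rare branches with long keys cancel the probability of a collision exactly, in the manner of unbiased multilevel estimation [15].

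*Halving.* Write the inputs as strings of $L=O(B)$ bits. Put $D=2\lceil\log L\rceil+4$ and $N=4D$. Pad the strings to length $D\lceil\log N\rceil2^J$, where $J\le\lceil\log L\rceil$. Let $e_0$ be their XOR.

For $0\le j<J$, obtain $e_{j+1}$ from $e_j$ as follows. Cut $e_j$ into $D$ equal pieces, and encode these by a Reed–Solomon code over a binary extension field into $N$ pieces. Concatenate $D/2$ of them, chosen independently and uniformly by the key. These maps are linear, so Alice and Bob can apply them to their own strings.

Let $b\in\{0,1\}^N$ mark the nonzero encoded pieces, and let $c$ be the number of zeros in $b$. Define $\xi(b)=(c/N)^{D/2}$ if $c<D$, and $\xi(b)=0$ otherwise. Then $0\le\xi\le2^{-D}$. A nonzero codeword has fewer than $D$ zero pieces, so
$$\xi_j:=\mathbb E\,\xi(b)=P(e_j\ne0,\ e_{j+1}=0).$$

*Estimating $\xi_j$.* Hash each encoded piece to $\lceil\log 2N\rceil$ bits by an independent uniform linear map. Let $b'$ mark the nonzero hashes. It arises from $b$ by turning each 1 into 0 independently with a probability $\eta\le1/(2N)$. On functions of one bit, the inverse of this noise operator has sup-norm $(1+\eta)/(1-\eta)$. Hence there is a symmetric function $\tilde\xi$ with
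$$\mathbb E[\tilde\xi(b')\mid b]=\xi(b),\qquad|\tilde\xi|\le\Big(\frac{1+\eta}{1-\eta}\Big)^N2^{-D}\le4\cdot2^{-D}.$$

*The test.* Put $\delta=8\cdot2^{-D}\le1/(2L^2)$. The key selects a branch.

- With probability $1/2$, the circuit rejects if and only if $e_J\ne0$.
- With probability $\delta$ for each $j<J$, the key includes the hashes for level $j$ and an independent uniform parity check on $e_0$. If that parity is 1, the circuit rejects with probability $1/2+\tilde\xi(b')/\delta$.
- In all other cases it accepts.

The circuit never rejects when $x=y$. When $x\ne y$, it rejects with probability
$$\frac12\Big(1-\sum_j\xi_j\Big)+\sum_j\frac\delta2\Big(\frac12+\frac{\xi_j}\delta\Big)=\frac12+\frac{J\delta}4,$$
which does not depend on the inputs.

One circuit serves all branches, with zeros on its unused inputs. Alice supplies the branch and a suitably biased coin for each value of $|b'|$. The circuit and the short key have size $\mathrm{polylog}\,L$. The long keys have length $L\,\mathrm{polylog}\,L$ and are sent with probability $J\delta$.

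Finally, run $\lceil\log Q\rceil$ independent copies and reject if any copy does. Use a further coin to lower the rejection probability for $x\ne y$ to exactly $1-1/Q$. Output a uniform nonzero element on rejection, and zero otherwise. ∎

### E. Case (iii)

The zeros of $f$ form a matching. We can therefore label the inputs by elements of a fixed field $\mathbb F_Q$ so that $f(x,y)=1[x\ne y]$.

Alice and Bob share $t$-wise independent uniform multipliers $r_i\in\mathbb F_Q\setminus\{0\}$, with $t$ chosen below. Put
$$u_i=r_i(x_i-y_i).$$
They hold additive shares of every linear function of $u$. Charlie will recover $u$ and output its support. All other keys and coins are fresh at each step.

Say that a step has *degree at most $d$* if the following holds for each fixed $z^n$ and each fixed history of Charlie. The probability of each output, given the inputs and multipliers, is a sum of functions that each depend on at most $d$ coordinates of $u$. These functions may depend on $z^n$ and the history.

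Degrees add under composition. The law of any $t$ coordinates of $u$ depends only on $z^n$. Hence **the protocol is perfectly private if its total degree is at most $t$.**

Let $B_1=\lceil p^{-1/2}\rceil^2$ and $B_{j+1}=B_j^8$. Choose $J$ with $B_J\le n<B_{J+1}$. Pad both inputs with zeros to a multiple of $B_J$, which at most doubles the length. Cut the positions into nested blocks of lengths $B_1,\dots,B_J$.

*Level 1: locating the differences.* Write $B=B_1$ and $k=\lceil20\log B\rceil$. Since $pB\le4$, a block has more than $k$ differences with probability at most $B^{-20}$.

As in group testing [16], fix a family $\mathcal T$ of $O(k^2\log B)$ subsets of $[B]$ with the following property: whenever $|S|\le k$ and $i\notin S$, some $T\in\mathcal T$ contains $i$ and avoids $S$. Random sets of density $1/(k+1)$ give such a family by a union bound.

In each block, test every $T\in\mathcal T$ for a difference, after setting both inputs to zero outside $T$. Use Lemma 2 for $R_{\max}$ and Lemma 3 for $R_{\rm avg}$. These tests have degree zero. If the block has at most $k$ differences, $\mathrm{polylog}\,B$ repetitions reduce the error of each test to $B^{-20}$.

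Charlie takes $\hat S$ to be the complement of the union of the sets reported free of differences. If it has more than $k$ elements, he replaces it by the empty set.

Call a block *bad* if it has more than $k$ differences or one of its tests errs. Blocks are bad independently, each with probability at most $B_1^{-16}=B_2^{-2}$. In a good block, $\hat S$ is the support of $u$.

*Level 1: reading the values, for $R_{\max}$.* Split the block into $\sqrt B$ groups of size $\sqrt B$. Alice and Bob input their shares of the $k$-syndrome of $u$ on every group. Charlie selects the at most $k$ groups that meet $\hat S$ and receives their syndromes. The circuit has size $\sqrt B\,\mathrm{polylog}\,B$, and the degree is at most $k\sqrt B$.

*Level 1: reading the values, for $R_{\rm avg}$.* For each $i\in\hat S$, Charlie chooses $T\in\mathcal T$ with $T\cap\hat S=\{i\}$. Let $T_{b,c}$ consist of the elements of $T$ whose $b$-th binary digit is $c$. Then $T\setminus\{i\}=\bigcup_bT_{b,1-i_b}$, where $i_b$ is the $b$-th digit of $i$.

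One circuit internally computes independent outputs $h(T_{b,c})$ of Lemma 3 for all $T,b,c$. Given Charlie's choice, it outputs only
$$\sum_{j\in T}u_j+\sum_bh(T_{b,1-i_b}).$$
This equals $u_i$ if $z$ vanishes on $T\setminus\{i\}$, and it is uniform otherwise. So the step has degree at most one. Charlie makes exactly $k$ such reads, adding dummy reads as needed. The expected cost per block is $\mathrm{polylog}\,B$.

In both versions, Charlie now has an estimate $\hat u$ that is correct on every good block.

*Levels $j=2,\dots,J$: removing the remaining errors.* Put $N=\sqrt{B_j}=B_{j-1}^4$ and $k_j=16B_{j-1}$. Split each level-$j$ block into $N$ groups of size $N$. For every group, Alice and Bob input their shares of the $k_j$-syndrome of $u$, and Charlie inputs that of $\hat u$.

The circuit finds the set $U$ of groups on which $u-\hat u$ has a nonzero syndrome. It applies Lemma 1 with $\gamma=1$ and $k=k_j$. It outputs the resulting set $A$ together with the syndromes of $u-\hat u$ on $A$, or reports failure. Charlie corrects $\hat u$ on each group whose syndrome he can decode.

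By property 2 of Lemma 1, the probability of an output other than failure is a function of the groups in $A$, multiplied by a polynomial of degree at most $d-|A|$ in $|U|$. It is thus a sum of functions of at most $d=O(\sqrt{Nk_j})$ groups. The same then holds for failure.

The degree per position is therefore $O(\sqrt{k_j/N})=O(B_{j-1}^{-3/2})$. The cost per position is $(k_j/N)\,\mathrm{polylog}\,N$, which is smaller. Summed over $j\ge2$, both are $O(p)$.

*Error probability.* Call a level-$j$ block bad if more than 16 of its level-$(j-1)$ blocks are bad. By induction, $u-\hat u$ has at most $k_j$ nonzero entries in a good block, and the step corrects all of them. Also by induction, level-$j$ blocks are bad independently, each with probability at most
$$(B_j\cdot B_j^{-2})^{17}\le B_{j+1}^{-2}.$$
The final error probability is at most $2nB_{J+1}^{-2}\le2/n$.

*Rates.* Apart from the multipliers, the cost and the total degree are both at most $n\sqrt p\,\mathrm{polylog}(1/p)$ in the first version. In the second version, the expected cost and the total degree are both at most $np\,\mathrm{polylog}(1/p)$. Take $t$ equal to the bound on the degree. The multipliers add $O(t\log(n/t))$ bits, which proves both upper bounds in (iii). ∎

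*Proof of Remark 1.* In the second version, only the keys of Lemma 3 have variable length. There are $\Theta(n)$ of them, and their lengths are independent and bounded for fixed $p$. If their total length exceeds twice its mean, let Alice substitute fixed shortest keys.

For every input, this changes the law of the execution by $e^{-\Omega(n)}$ in total variation. The conditional entropies of the inputs given the views therefore change by $ne^{-\Omega(n)}$. The error probability still vanishes. ∎

## IV. Proof of Converse

Collecting each user's factors in the probability of a transcript gives
$$P(m_{12},m_{13},m_{23}\mid x^n,y^n)=\phi_1(x^n,m_{12},m_{13})\,\phi_2(y^n,m_{12},m_{23})\,\phi_3(m_{13},m_{23}).\tag{1}$$
Given $(M_{13},M_{23})$, Charlie's output is independent of the inputs and of $M_{12}$.

Fano's inequality gives $\mathbb E[L_{13}+L_{23}]\ge nH_2(p)-o(n)$, so $R_{\rm avg}\ge H_2(p)$ in every case.

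### A. Proof of Theorem 2

Assume $\dim f\ge2$, since otherwise there is nothing to prove.

*Privacy bounds the degree.* Fix a view of Charlie. Its probability is a function $g(z^n)$, which we write as a multilinear polynomial. Summing (1) over $m_{12}$ shows that the matrix
$$\big[g(f(x_1,y_1),\dots,f(x_n,y_n))\big]_{x^n,y^n}$$
has rank at most $2^{\max L_{12}}$.

Let $F$ be the matrix of $f$, and let $E$ be the all-ones matrix of the same size. By symmetry, assume that the rows of $F$ have affine dimension $\dim f$. Let $\Gamma$ be the matrix that subtracts the first row from every row. Then $\Gamma E=0$ and $\operatorname{rank}\Gamma F=\dim f$.

Take a monomial of $g$ of highest degree, with variable set $S$, and fix both inputs outside $S$. The resulting submatrix has the form
$$\sum_{T\subseteq S}g_T\,F^{\otimes T}\otimes E^{\otimes(S\setminus T)},\qquad g_S\ne0.$$
Multiplying on the left by $\Gamma^{\otimes S}$ leaves $g_S(\Gamma F)^{\otimes S}$, which has rank $(\dim f)^{|S|}$. Hence
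$$\deg g\le d:=\frac{\max L_{12}}{\log\dim f}.$$

*Correctness needs high degree.* Let
$$\Psi(z^n)=\mathbb E\big[(-1)^{|\hat Z^n|}\mid Z^n=z^n\big].$$
This is a linear combination of the functions $g$, so it has degree at most $d$. Also $|\Psi|\le1$.

Define unit vectors $v(z^n)=\sqrt{P(Z^n=z^n)}$ and $v'(z^n)=(-1)^{|z^n|}v(z^n)$. Correctness gives
$$\langle v',\Psi v\rangle=\mathbb E\,(-1)^{|Z^n|+|\hat Z^n|}\ge1-2\epsilon.\tag{2}$$

Put $\beta=\sqrt{p(1-p)}$, and expand in the orthonormal basis $2^{-n/2}(-1)^{\sum_{i\in S}z_i}$, $S\subseteq[n]$. Since
$$\tfrac12\big(\sqrt{1-p}\pm\sqrt p\big)^2=\tfrac12\pm\beta,$$
the squared coefficients of $v$ give $|S|$ the law $\mathrm{Bin}(n,\frac12-\beta)$. Those of $v'$ give it the law $\mathrm{Bin}(n,\frac12+\beta)$.

If $d\ge2\beta n$ we are done. Otherwise put $\tau=\beta n-d/2$. Let $v_1$ be the part of $v$ with $|S|<n(\frac12-\beta)+\tau$. Let $v_1'$ be the part of $v'$ with $|S|>n(\frac12+\beta)-\tau$.

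Multiplication by $\Psi$ changes $|S|$ by at most $d$, so $\langle v_1',\Psi v_1\rangle=0$. By (2) and Hoeffding's inequality,
$$1-2\epsilon\le\|v-v_1\|+\|v'-v_1'\|\le2e^{-\tau^2/n}.$$
Thus $d\ge2\beta n-2\sqrt{n\ln(2/(1-2\epsilon))}$. ∎

Three distinct binary vectors are never collinear, so $\dim f\ge2$ in case (iii). This gives $R_{\max}\ge2\sqrt{p(1-p)}$. Taking $\dim f=2^\ell-1$ gives the converse in Theorem 3.

### B. Case (i)

By symmetry, suppose that $f(x,y)=f(x,y')=0$ for two different columns $y,y'$. Choose $x^*$ with $f(x^*,y)\ne f(x^*,y')$.

Switch to the following source. Let $Y$ be uniform on $\{y,y'\}$. Independently, let $X=x^*$ with probability $2p$, and $X=x$ otherwise. The output is still Bernoulli$(p)$, so the error probability and the law of $(M_{13},M_{23})$ are unchanged. The law of $M_{12}$ depends only on $x^n$ and also only on $y^n$, so it too is unchanged. All expected lengths are therefore preserved.

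Let $V=(M_{12},M_{23})$. By privacy against Bob, $(V,Y^n)$ is independent of $X^n$. By (1), the law of $\hat Z^n$ given $(X^n,Y^n,V)$ does not depend on $Y^n$. So an observer of $V$ can draw $T$ independent copies of $X^n$ and sample an output for each, with the same joint law with $Y^n$ as in the protocol.

If the error probability is $\epsilon$, all these outputs are correct with probability at least $1-T\epsilon$. They then reveal $Y_i$ wherever some copy has $X_i=x^*$. Each $Y_i$ can thus be guessed from $V$ with error at most $T\epsilon+(1-2p)^T$. When this is at most $1/2$, Fano's inequality gives
$$\mathbb E[L_{12}+L_{23}]\ge I(V;Y^n)\ge n\Big(1-H_2\big(T\epsilon+(1-2p)^T\big)\Big).$$
Let $n\to\infty$ and then $T\to\infty$. This gives $R_{\rm avg}\ge1$ and completes the proof of Theorem 1. ∎

## Appendix: Proof of Lemma 2

We build a test with a long key whose dependence on that key is nearly of low degree. We shorten the key by sampling, as in [17]. We then cancel the resulting error exactly, using a factorization norm as in [18]. In this appendix, $\|\cdot\|$ is the Euclidean norm.

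*Step 1: a test with a long key.* Let $m=\lceil\sqrt B\rceil$. The key $g$ consists of independent uniform vectors $g_{i,a}\in\{\pm1\}^m$, for $i\in[B]$ and $a\in\mathbb F_Q$. Put
$$S(x)=\sum_ig_{i,x_i},\qquad s=S(x)-S(y).$$
With $\omega=\lceil4k\sqrt m\rceil$ and $b=1/(Bm)$, accept with probability
$$G(s)=\cos^2\!\Big(\frac{\pi\|s\|}\omega\Big)\Big(\frac{\sin b\|s\|}{b\|s\|}\Big)^{2m}.$$

Let $K(x,y)=\mathbb E_gG(s)$. Then $K=1$ when $x=y$. If $1\le|z|\le k$, then $\|s\|\le\omega/2$ and $\mathbb E\|s\|^2\ge2m$. Using $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$ and $\omega\le5k\sqrt m$, we get
$$K(x,y)\le1-\frac{8m}{\omega^2}\le1-\frac1{4k^2}.\tag{3}$$

A circuit of size $m\,\mathrm{polylog}\,B$ can accept with probability exactly $G(s)$, as follows. It computes the integer $v=\|s\|^2\le4B^2m$. On this range, the second factor of $G$ decreases with $v$. The first factor decreases with $\operatorname{dist}(\sqrt v,\omega\mathbb Z)$.

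Alice draws independent uniform $U_1,U_2\in[0,1]$ and supplies two integers in the range. The integer $v_1$ has the largest such distance among those whose first factor is at least $U_1$. The integer $v_2$ is the largest whose second factor is at least $U_2$. The circuit accepts if
$$\operatorname{dist}(\sqrt v,\omega\mathbb Z)\le\operatorname{dist}(\sqrt{v_1},\omega\mathbb Z)\quad\text{and}\quad v\le v_2.$$
The square roots can be removed by squaring, so this needs only integer arithmetic on $O(\log B)$ bits.

*Step 2: the test is nearly of low degree in the key.* Both factors of $G$ are even entire functions of $\|s\|$, so $G$ extends to an entire function on $\mathbb C^m$. If $\zeta^2=\sum_js_j^2$, then $|\operatorname{Im}\zeta|\le\|\operatorname{Im}s\|$. Hence
$$|G(s)|\le e^{\theta\|\operatorname{Im}s\|},\qquad\theta=\frac{2\pi}\omega+2mb\le\frac4{\sqrt m}.$$
By the Paley–Wiener–Schwartz theorem [19, Theorem 7.3.1], an entire function with this bound has Fourier transform supported in the ball of radius $\theta$.

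Also $G(s)\le\min\{1,(b\|s\|)^{-2m}\}$ on $\mathbb R^m$, so $\int G\le2(2/b)^m$. Therefore, for a real function $\mu$,
$$G(s)=\int_{\|t\|\le\theta}\mu(t)e^{\mathrm i\langle t,s\rangle}dt,\qquad W:=\int|\mu|\le2^{O(m\log B)}.$$

Write
$$\Phi_{x,t}(g):=e^{\mathrm i\langle t,S(x)\rangle}=\prod_{i,j}(\cos t_j+\mathrm i\,g_{i,x_i,j}\sin t_j)=\sum_{I\subseteq[B]\times[m]}c_I(t)\prod_{(i,j)\in I}g_{i,x_i,j}.$$
The numbers $|c_I(t)|^2$ form the law of a random set that contains each $(i,j)$ independently with probability $\sin^2t_j$. Its expected size is at most $B\theta^2\le16m$.

Choose an integer $D=O(m\log B)$, with $D\ge96m$, so that $\eta:=2^{-D}$ satisfies $6W\sqrt\eta\le B^{-3}$. Split $\Phi=\Phi^-+\Phi^+$ into the terms with $|I|\le D$ and $|I|>D$. The Chernoff bound gives $\mathbb E_g|\Phi^+|^2\le\eta$. Define
$$K^-(x,y)=\int\mu\,\mathbb E_g\big[\Phi^-_{x,t}\overline{\Phi^-_{y,t}}\big]dt=\sum_{|I|\le D}\Big(\int\mu|c_I|^2dt\Big)1[x_i=y_i\text{ for all }(i,j)\in I].$$

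This formula shows that $K^-$ depends only on $z$. It also shows that its rank is at most $N_0:=(QBm+1)^D$. The same sum over all $I$ equals $K$, so
$$|K-K^-|\le W\eta\le B^{-3}.\tag{4}$$

*Step 3: shortening the key.* There are at most $N_0$ monomials of degree at most $D$ in the entries of $g$. In particular, $|\Phi^+|\le1+\sqrt{N_0}$.

Sample $N_1=O\big((N_0/\eta)^2(B+\log N_0)\big)$ independent keys. Hoeffding's inequality and a union bound give a list of keys with two properties:

- The product of any two distinct monomials of degree at most $D$ has list average at most $\eta/N_0$ in absolute value.
- For every $x$, the list average of $\int|\mu|\,|\Phi^+_{x,t}|^2dt$ is at most $2W\eta$.

Fix such a list. Let $\tilde K(x,y)$ be the acceptance probability when the key is uniform on it, and put $\Delta=K^--\tilde K$.

For a matrix $A$, let $\gamma_2(A)$ be the least value of $\max_x\|\alpha_x\|\cdot\max_y\|\beta_y\|$ over Hilbert space factorizations $A(x,y)=\langle\alpha_x,\beta_y\rangle$. This is a norm. To bound $\gamma_2(\Delta)$, use
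$$\Phi_x\overline{\Phi_y}=\Phi_x^-\overline{\Phi_y^-}+\Phi_x^+\overline{\Phi_y}+\Phi_x^-\overline{\Phi_y^+}.$$

By the first property, the Gram matrix of the low-degree monomials over the list is within $\eta$ of the identity in operator norm. The coefficient vector of each $\Phi^-_{x,t}$ has norm at most 1. So the first term, averaged over the list and integrated against $\mu$, is within $W\eta$ of $K^-$ in the norm $\gamma_2$.

For the other two terms, work in $L^2$ of the product of $|\mu|\,dt$ and the uniform measure on the list. There $\Phi_x$, $\Phi_x^+$ and $\Phi_x^-$ have norms at most $\sqrt W$, $\sqrt{2W\eta}$ and $2\sqrt W$. Hence
$$\gamma_2(\Delta)\le W\eta+3W\sqrt{2\eta}\le B^{-3}.$$

For each key, $S(x)$ takes at most $(2B+1)^m$ values. So $\Delta$ has rank at most $R:=N_0+N_1(2B+1)^m$, and $\log R=O(\sqrt B\log^2B)$.

*Step 4: exact cancellation.* Write $\Delta(x,y)=\langle\alpha_x,\beta_y\rangle$ with real vectors of norm at most $B^{-3/2}$. Project the first family onto the span of the second, and then the second onto the span of the new first family. This reduces the dimension to the rank of $\Delta$, so we may take the vectors in $\mathbb R^R$.

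Apply one uniformly random orthogonal map to all of them. A coordinate of a uniform unit vector exceeds $\lambda/\sqrt R$ in absolute value with probability at most $2e^{-\lambda^2/2}$. There are $2Q^BR$ coordinates in all, so a union bound applies with $\lambda=O(\sqrt B)$. For large $B$, we can therefore arrange that all the numbers $\sqrt R\,\alpha_x(j)$ and $\sqrt R\,\beta_y(j)$ lie in $[-\frac12,\frac12]$.

Alice and Bob share a uniform $j\in[R]$. They privately draw signs with means $2\sqrt R\,\alpha_x(j)$ and $\sqrt R\,\beta_y(j)$. These signs agree with probability exactly $\frac12+\Delta(x,y)$.

The final circuit takes a fair coin from Alice. On heads, it runs the test of Step 1 with a key from the list. On tails, it accepts if the signs agree. Its acceptance probability is
$$\tfrac12\tilde K+\tfrac12\big(\tfrac12+\Delta\big)=\tfrac14+\tfrac12K^-,$$
which depends only on $z$. By (3) and (4), the gap is at least $1/(8k^2)-B^{-3}\ge1/(16k^2)$. The key has $O(\log N_1+\log R)=O(\sqrt B\log^2B)$ bits. ∎
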